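# SMOOTH TRUST REGION MODELS WITH SUBLINEARLY MANY KKT POINTS, AND CONVEX BODIES WITH SUBLINEARLY MANY CONCURRENT NORMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic model on the unit sphere of $\mathbb R^n$ has at least $2n$ KKT points for some choice of the linear term. The concurrent normals conjecture predicts the same for every smooth model. In this paper, we show that even the order of growth is wrong. In every dimension there is a $C^\infty$ model with at most $Cn^{\log_3 2}\le Cn^{0.631}$ KKT points for every linear term, where $C$ is an absolute constant that we do not compute. As an application, we obtain $C^\infty$ convex bodies of positive curvature, arbitrarily close to a ball, with at most $Cn^{\log_3 2}$ normals through any point. Hence no linear lower bound on the number of concurrent normals is valid.

**Key words.** trust region subproblem, KKT point, hard case, secular function, concurrent normals

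**AMS subject classifications.** 90C26, 90C31, 52A20, 58K05

## 1. Introduction.

The equality-constrained trust region subproblem with a smooth model $f:\mathbb R^n\to\mathbb R$ and a linear term $c\in\mathbb R^n$ reads

$$\text{(TE)}\quad \min\ f(x)+c^Tx\quad\text{s.t. } x^Tx=1.$$

Its KKT pairs $(x,\mu)$ are the solutions of

$$\nabla f(x)+\mu x+c=0,\qquad x^Tx=1. \tag{1.1}$$

Let $\kappa(f)$ be the supremum over all $c$ of the number of KKT points $x$.

For quadratic $f$, these points are well understood. Forsythe and Golub [5] described them by a secular equation. The global minimizers were characterized in the early 1980s; see [11]. Martínez [8] proved that there is at most one local nonglobal minimizer, and Wang and Xia [17] characterized it by the second-order sufficient condition. They also showed that, for $n=2$ and generic data, it exists exactly when a local nonglobal maximizer does, so that there are then four KKT points.

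EXAMPLE 1.1. *Let $f(x)=\frac12\sum_{i=1}^n ix_i^2$. For $c=0$, the KKT points are $\pm e_1,\dots,\pm e_n$. By Lemma 2.1 below, $\kappa(f)=2n$.*

No quadratic does better. More generally, every even model has at least $2n$ KKT points at $c=0$ by the Lusternik–Schnirelmann theorem. This leads to the question

*whether the number of KKT points must grow linearly with the dimension for every smooth model.*

The question has a classical geometric form. For small $t>0$, the restriction of $1+tf$ to the sphere is the support function of a convex body. The KKT points of (TE) correspond to its normals through the point $-tc$. The *concurrent normals conjecture* [3, Problem A3] states that every convex body in $\mathbb R^n$ has an interior point lying on the normals at $2n$ boundary points. It would imply $\kappa(f)\ge 2n$ for all $f$.

Heil [7] proved the conjecture for $n\le3$ and obtained six normals in higher dimensions. Pardon [14] proved it for $n=4$ and $C^{1,1}$ boundaries. Points on six normals were studied further in [6, 9], and a symplectic interpretation is given in [4]. Every polytope has an interior point on at least $2n+2$ normals [12]. See [13] for a recent account.

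The main contribution of this paper is the construction of $C^\infty$ models with

$$\kappa(f)\le Cn^{\log_3 2}, \tag{1.2}$$

where $C$ is an absolute constant. We know of no earlier sublinear bound.

The construction exploits the *hard case* of the trust region subproblem, in which the multiplier cancels the curvature of a block of variables and a whole sphere of KKT points appears. For a quadratic, all eigenspaces are in the hard case at once when $c=0$. We build a polynomial model with three blocks, of which at most two are in the hard case for any $c$. We then place a small copy of a lower-dimensional model on each block. This triples the dimension and, up to an additive constant, only doubles the number of KKT points. The delicate point is to keep this count when a sphere of KKT points shrinks to a point, and we do so by estimating a secular function. Turning a coordinate into a rotationally symmetric block is a familiar device from the theory of Dupin hypersurfaces [15].

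Section 2 collects known facts. Section 3 constructs the three-block model, and section 4 proves (1.2). Section 5 gives the application to convex bodies, with a weaker bound for real-analytic ones. Section 6 lists open questions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb D$ is the closed unit disk, and smooth means $C^\infty$. Convergence *in $C^\infty$* means uniform convergence of each derivative on compact sets. For a group of variables $z$, the corresponding part of $c$ is $c_z$. We write $\hat c=c/(1+\|c\|)$. The *multiplicity* of an isolated complex zero of a square analytic system is the dimension of its local algebra.

## 2. KKT points and their perturbations.

In this section, we recall the tools used later. The first is the secular equation, stated for a radius that may depend on the multiplier.

LEMMA 2.1 (cf. [5]). *Let $\lambda_1,\dots,\lambda_n$ be distinct reals and let $S$ be smooth on an interval. The number of solutions of*

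$$(\lambda_i+\mu)x_i+c_i=0\quad(i=1,\dots,n),\qquad x^Tx=S(\mu)$$

*is at most the number of zeros, counted with multiplicity, of*

$$G(\mu)=S(\mu)\prod_i(\lambda_i+\mu)^2-\sum_ic_i^2\prod_{l\ne i}(\lambda_l+\mu)^2 .$$

*For $S\equiv1$, there are at most $2n$ solutions, even over $\mathbb C$.*

*Proof.* If $\mu\ne-\lambda_i$ for all $i$, then $\mu$ determines $x$, and $G(\mu)=0$. If $\mu=-\lambda_i$, then $c_i=0$, so $(\lambda_i+\mu)^2$ divides $G$, and $x$ is determined up to the sign of $x_i$. □

The next lemma is standard in singularity theory. We include a short proof.

LEMMA 2.2. *Let $a\in\mathbb R^d$ be an isolated complex zero of multiplicity $m$ of a polynomial map $F:\mathbb R^d\to\mathbb R^d$, and let $F_k\to F$ in $C^\infty$. Then $a$ has a neighborhood in which $F_k$ has at most $m$ zeros for all large $k$.*

*Proof.* Otherwise, along a subsequence, $F_k$ has distinct zeros $a_0,\dots,a_m$ tending to $a$. The Kergin interpolant of $F_k$ at these points is [10]

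$$K_k(x)=\sum_{i=0}^m\int_{\Sigma_i}D^iF_k\Big(\sum_{l=0}^i t_la_l\Big)[x-a_0,\dots,x-a_{i-1}]\,dt,$$

where $\Sigma_i$ is the standard simplex, with volume $1/i!$. It vanishes at $a_0,\dots,a_m$ and converges to the Taylor polynomial $T$ of $F$ of degree $m$ at $a$. Terms of order greater than $m$ do not affect a zero of multiplicity $m$, so $T$ has multiplicity $m$ at $a$. A small holomorphic perturbation of $T$ has at most $m$ zeros near $a$. (See [1, section 5] for both facts.) This is a contradiction. □

We use the implicit function theorem in its stable form. If systems converge in $C^\infty$ and the limit system has a nonsingular Jacobian with respect to the unknowns, then the implicit functions exist on a common neighborhood for large $k$. They are locally unique and converge in $C^\infty$.

Finally, we need a special case of a theorem of Caffarelli, Nirenberg, and Spruck.

THEOREM 2.1 (see [2]). *Let $H$ be smooth on the unit circle. The largest convex function on $\mathbb D$ that does not exceed $H$ on the circle belongs to $C^{1,1}(\mathbb D)$ and equals $H$ on the circle.*

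## 3. A model whose three hard cases never occur together.

In this section, we construct the polynomial model on which the recursion rests. We start in the plane. Put $\varepsilon=1/100$ and

$$H(y)=4y_2^3+\varepsilon y_1y_2,\qquad g_{t,b}(y)=H(y)-\varepsilon ty_1-by_2 .$$

Every point of $\nabla H(\mathbb D)$ has the form $(\varepsilon t,b)$ with

$$|t|\le1,\qquad |b-12t^2|\le\varepsilon. \tag{3.1}$$

LEMMA 3.1. *Every $(t,b)$ satisfying (3.1) has a neighborhood on which either all the functions $g_{t,b}$ have a unique global minimizer on the unit circle, or all have a unique global maximizer on it.*

*Proof.* Since $g_{-t,b}(y_1,-y_2)=-g_{t,b}(y)$, we may assume $t\ge0$. Then $(t,b)$ lies in one of the open sets

$$U_1=\{0<t<2,\ b>3-\varepsilon/4\},\qquad U_2=\{t>-1/6,\ |b-12t^2|<2\varepsilon,\ b<3-\varepsilon/8\}.$$

Write $g=g_{t,b}$.

We first show that the maximizer is unique on $U_1$. On the circle,

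$$g=(4-b)y_2-4y_2y_1^2+\varepsilon(y_2-t)y_1 .$$

For $0\le y_2\le1/2$, this is less than $1$. For $y_2\ge1/2$, it is at most

$$1+\varepsilon/4-2y_1^2+2\varepsilon|y_1|\le1+\varepsilon/4+\varepsilon^2/2<1+0.3\varepsilon .$$

On the other hand, $g(-\sqrt3/2,-1/2)>1-\varepsilon/8+\sqrt3\varepsilon/4>1+0.3\varepsilon$. Hence every maximizer has $s:=y_2<0$, and therefore $y_1=-\sqrt{1-s^2}$. The function $4s^3-bs+\varepsilon(t-s)\sqrt{1-s^2}$ has second derivative

$$24s+2\varepsilon s(1-s^2)^{-1/2}-\varepsilon(t-s)(1-s^2)^{-3/2}<0$$

on $(-1,0)$. So the maximizer is unique.

We now show that the minimizer is unique on $U_2$. Put $d=3-b>\varepsilon/8$. From $|12t^2-3|<d+2\varepsilon$ and $2t+1>2/3$, we get $|t-1/2|<(d+2\varepsilon)/4$. With $s=|2y_2-1|$, we have

$$g(y)-g(0,-1)=(1+y_2)(s^2+d)+\varepsilon(y_2-t)y_1 .$$

Outside the arc $\Gamma=\{y_2<0,\ |y_1|\le1/3\}$, it holds that $|y_1|\le6(1+y_2)$. Thus, outside $\Gamma$,

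$$\frac{g(y)-g(0,-1)}{1+y_2}\ge s^2+d-3\varepsilon s-\frac32\varepsilon d-3\varepsilon^2\ge\Big(1-\frac32\varepsilon\Big)d-\frac{21}4\varepsilon^2>0 .$$

So all minimizers lie on $\Gamma$. There $y_2=-\sqrt{1-y_1^2}$ satisfies $y_2^2\ge8/9$, $(y_2')^2\le1/8$, and $1\le y_2''\le6/5$. The second derivative of $g$ along $\Gamma$ with respect to $y_1$ is

$$(12y_2^2-b)y_2''+24y_2(y_2')^2+\varepsilon(2y_2'+y_1y_2'')\ge\frac{23}3-3-2\varepsilon>0 .$$

So the minimizer is unique. □

PROPOSITION 3.1. *There are polynomials $a_1,a_2,a_3$ with $a_1<a_2<a_3$ on $\mathbb D$ such that the functions $H_j(y)=H(y)+(1-\|y\|^2)a_j(y)$ satisfy*

$$\nabla H_1(\mathbb D)\cap\nabla H_2(\mathbb D)\cap\nabla H_3(\mathbb D)=\emptyset. \tag{3.2}$$

*Proof.* Let $H_-$ and $H_+$ be the convex and concave envelopes of the boundary values of $H$. Both belong to $C^1(\mathbb D)$ by Theorem 2.1. Since $H$ is affine in $y_1$, we have $H_-\le H\le H_+$.

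Let $y$ be an interior point of $\mathbb D$. It is a convex combination $\sum_it_iy^i$, with positive weights, of at least two distinct points of the circle, such that $H_-(y)=\sum_it_iH(y^i)$. The tangent plane of $H_-$ at $y$ lies below $H$ on the circle, so it touches $H$ at every $y^i$. Hence, if $\nabla H_-(y)=(\varepsilon t,b)$, then $g_{t,b}$ has at least two global minimizers on the circle. By continuity, every point of $\nabla H_-(\mathbb D)$ is a limit of such vectors. The same holds for $H_+$ and maximizers. Lemma 3.1 now gives

$$\nabla H_-(\mathbb D)\cap\nabla H(\mathbb D)\cap\nabla H_+(\mathbb D)=\emptyset .$$

By compactness, this persists under $C^1$-small perturbations.

Let $\Delta$ be $H-H_-$ or $H_+-H$, and put $\omega=1-\|y\|^2$. The function $a=\Delta/\omega\ge0$ is $C^1$ in the interior and extends continuously to $\mathbb D$. Moreover, $\omega\nabla a=\nabla\Delta+2ay$ tends to zero at the circle. Since $\omega(y)\le\omega(\lambda y)$ for $0<\lambda<1$, it follows that $\omega(y)a(\lambda y)\to\Delta$ in $C^1(\mathbb D)$ as $\lambda\uparrow1$.

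Approximate $a(\lambda y)$ in $C^1$ by a polynomial and add a small positive constant. This yields polynomials $a_\pm>0$ on $\mathbb D$ with $H\pm\omega a_\pm$ arbitrarily $C^1$-close to $H_\pm$. Take $a_1=-a_-$, $a_2=0$, and $a_3=a_+$. □

We now attach one block of variables to each $H_j$. Let $D_1,D_2,D_3\ge1$ and

$$w=(u,v_1,v_2,v_3)\in\mathbb R^8\times\mathbb R^{D_1}\times\mathbb R^{D_2}\times\mathbb R^{D_3}.$$

A polynomial $P(u,\rho_1,\rho_2,\rho_3)$ defines the model

$$p(w)=P(u,\|v_1\|^2,\|v_2\|^2,\|v_3\|^2). \tag{3.3}$$

Put $\tau_j=\mu+2\,\partial P/\partial\rho_j$. We call a KKT pair $(w,\mu)$ of $p$ *$j$-hard* if $\tau_j=0$, and *easy* if $\tau_1\tau_2\tau_3\ne0$.

For fixed $j$, write $w=(z,v_j)$. Let $p_j(z)$ be obtained from $p$ by substituting $1-\|z\|^2$ for $\|v_j\|^2$. By the chain rule, the KKT system becomes

$$\nabla p_j(z)+\tau_jz+c_z=0,\qquad\tau_jv_j+c_{v_j}=0,\qquad\|z\|^2+\|v_j\|^2=1. \tag{3.4}$$

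Here we have only changed the variable $\mu$ to $\tau_j$ and added multiples of the constraint, so multiplicities are preserved.

THEOREM 3.1. *There are a polynomial $P$ and an integer $M\ge2^{11}$ such that the following hold for all $D_1,D_2,D_3\ge1$ and all $c$.*

(1) *The easy pairs are isolated complex zeros of the KKT system, of total multiplicity at most $M$.*

(2) *There are $j$-hard pairs for at most two values of $j$.*

(3) *If there are $j$-hard pairs, then $c_{v_j}=0$, they all have the same component $z=z^0$, and $\nabla^2p_j(z^0)$ is nonsingular.*

(4) *In the situation of (3), let $Z(\tau)$ be the local solution of $\nabla p_j(z)+\tau z+c_z=0$ with $Z(0)=z^0$, and put $S(\tau)=1-\|Z(\tau)\|^2$. Then $S^{(m)}(0)\ne0$ for some $0\le m\le M$.*

*Proof.* We first treat $D_1=D_2=D_3=1$. Let $B$ be the closed unit ball of $\mathbb R^{10}$. By (3.4), $j$-hard pairs exist exactly when $c$ lies in the compact set

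$$G_j=\{c:\ c_{v_j}=0,\ -c_z\in\nabla p_j(B)\}.$$

We construct $P$ with the following properties:

(a) $\partial P/\partial\rho_1<\partial P/\partial\rho_2<\partial P/\partial\rho_3$ on the unit sphere;

(b) each $\nabla p_j$ is injective on $B$ and has a nonsingular Jacobian there;

(c) $G_1\cap G_2\cap G_3=\emptyset$;

(d) for every $c$, the KKT system has finitely many complex solutions.

Write $u=(y,x_1,x_2,x_3)$ with all four parts in $\mathbb R^2$. For $\theta>0$, start with

$$P=H(y)+\sum_{j=1}^3a_j(y)\big(\|x_j\|^2+\rho_j\big)+\theta y^T(x_1+x_2+x_3).$$

Property (a) is clear. Moreover,

$$p_j=H_j(y)+\sum_{i\ne j}(a_i-a_j)(y)\big(\|x_i\|^2+v_i^2\big)+\theta y^T(x_1+x_2+x_3).$$

The equation $\nabla p_j(z)=-c_z$ therefore reads

$$\theta y=-c_{x_j}, \tag{3.5}$$

$$2(a_i-a_j)x_i+\theta y=-c_{x_i},\qquad2(a_i-a_j)v_i=-c_{v_i}\quad(i\ne j), \tag{3.6}$$

$$\nabla H_j(y)+\sum_{i\ne j}(\|x_i\|^2+v_i^2)\nabla(a_i-a_j)+\theta(x_1+x_2+x_3)=-c_y. \tag{3.7}$$

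These equations give first $y$, then $x_i$ and $v_i$ for $i\ne j$, and finally $x_j$, as smooth functions of $c_z$. This proves (b).

Suppose $c\in G_1\cap G_2\cap G_3$. Then $c_{v_i}=0$ and, by (3.5), $\|c_{x_i}\|\le\theta$ for all $i$. At a $j$-hard pair, (3.6) gives $v_i=0$ and $x_i=O(\theta)$ for $i\ne j$. By (3.7), the vector $-c_y$ is within $O(\theta)$ of each of the three sets $\nabla H_j(\mathbb D)$. This contradicts (3.2) for small $\theta$. Fix such a $\theta$, so that (c) holds.

Properties (a)–(c) persist under $C^2$-small perturbations of $P$ on a sufficiently large compact set. Choose $L\ge2$ with $2L>\deg p$, and add to $p$ a small positive multiple of

$$\sum_{i=1}^{11}2^{i(L-1)}w_i^{2L},$$

which is a polynomial in $u$ and the $\rho_j=v_j^2$.

Suppose (d) fails. An infinite complex affine algebraic set is unbounded. As $\mu=-w^T(\nabla p(w)+c)$, there are solutions with $w\to\infty$. Let $\zeta\ne0$ be a limit of their normalizations. The leading terms of the constraint and of the $2\times2$ minors of $[\nabla p(w)+c,\ w]$ show that $\sum_i\zeta_i^2=0$, and that $2^{i(L-1)}\zeta_i^{2L-2}$ has the same value for all $i$ with $\zeta_i\ne0$. Hence $|\zeta_i|^2$ is proportional to $2^{-i}$ on the support of $\zeta$. The first nonzero term of $\sum_i\zeta_i^2$ then exceeds all the others together in modulus, a contradiction.

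Thus (d) holds. By Bézout's theorem, the total multiplicity is at most $M:=2(2L-1)^{11}$.

Statements (1)–(3) follow from (d), (c), and (b), respectively. Statement (4) is trivial if $S(0)\ne0$. If $S(0)=0$, then $(z,v_j,\tau_j)=(z^0,0,0)$ solves (3.4), with local algebra $\mathbb C\{v,\tau\}/(\tau v,\ v^2-S(\tau))$. This algebra has dimension at most $M$ and maps onto $\mathbb C\{\tau\}/(S)$. So $S$ vanishes to order at most $M$.

Now let the $D_j$ be arbitrary, and keep the same $P$. After rotating the blocks, each $c_{v_i}$ lies on the first axis of its block. The other coordinates of $v_i$ satisfy $\tau_iv_{i,l}=0$. Near an easy pair, these equations are equivalent to $v_{i,l}=0$. Hence the easy pairs and their local algebras are those of the case already treated.

At a $j$-hard pair, (a) gives $\tau_i\ne0$ for $i\ne j$. So these $v_i$ lie on the first axes, and $v_j$ can be rotated onto its first axis as well. The additional coordinates contribute to $\nabla^2p_j(z^0)$ only a diagonal block with the nonzero entries $\tau_i$. By uniqueness, $Z(\tau)$ is the previous function padded with zeros. Thus (2)–(4) carry over. □

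## 4. Models with sublinearly many KKT points.

In this section, we iterate the construction. A model placed on a block sees a linear term whose length depends slightly on the point. The induction therefore needs a property stronger than $\kappa(q)\le\nu$.

DEFINITION 4.1. *A smooth function $q$ on $\mathbb R^D$ is $\nu$-stable if, for all vectors $c_k$ and all smooth functions $\sigma_k:\mathbb R^2\to\mathbb R$ with $\sigma_k\to1$ in $C^\infty$, the system*

$$\nabla q(x)+\mu x+\sigma_k\big(q(x),\hat c_k^Tx\big)c_k=0,\qquad x^Tx=1 \tag{4.1}$$

*has at most $\nu$ solutions for all large $k$.*

Taking $\sigma_k\equiv1$ and $c_k\equiv c$ shows that a $\nu$-stable $q$ has $\kappa(q)\le\nu$.

REMARK 4.1. *Suppose $\|c_k\|\to\infty$ and $c_k/\|c_k\|\to e$. Divide the first equation of (4.1) by $\|c_k\|$ and rescale $\mu$. The system converges to $e+\mu x=0$, $x^Tx=1$, which has two simple zeros. So (4.1) has at most two solutions for large $k$. The same holds if $q$ is replaced by a sequence converging in $C^\infty$.*

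LEMMA 4.1. *For $D\le10$, the function $\frac12\sum_{i=1}^Dix_i^2$ is $M$-stable.*

*Proof.* By Remark 4.1 and passage to subsequences, we may assume $c_k\to c$. The solutions of (4.1) are bounded and approach the KKT pairs for $c$. By Lemma 2.1 and Bézout's theorem, these are isolated complex zeros of total multiplicity at most $2^{D+1}\le M$. Apply Lemma 2.2. □

Given a smooth $q$ on $\mathbb R^D$, define

$$Q(v)=e^{-1/\|v\|^2}q(v/\|v\|),\quad Q(0)=0,\qquad A(v)=\big(Q(v),\ v^T\nabla Q(v)\big). \tag{4.2}$$

Both $Q$ and $A$ are smooth and vanish to infinite order at $0$. Also, $v^T\nabla Q(v)=2Q(v)/\|v\|^2$.

The next lemma counts the solutions on one block. It allows $S(0)=0$, which is the case of a sphere that shrinks to a point.

LEMMA 4.2. *Let $q$ be $\nu$-stable, let $\delta_k>0$ tend to $0$, and let $c_k\in\mathbb R^D$. Let $S_k(\tau,\alpha)$ and $\sigma_k(\tau,\alpha)$ be smooth on a fixed neighborhood of the origin of $\mathbb R\times\mathbb R^2$ and converge in $C^\infty$ to $S(\tau)$ and $1$, respectively. Suppose $S^{(m)}(0)\ne0$ for some $0\le m\le M$. Then there is an $\eta>0$ such that, for all large $k$, the system*

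$$\delta_k\nabla Q(v)+\tau v+\sigma_k\big(\tau,\delta_kA(v)\big)c_k=0, \tag{4.3}$$

$$\|v\|^2=S_k\big(\tau,\delta_kA(v)\big) \tag{4.4}$$

*has at most $\nu+2M+2$ solutions $(v,\tau)$ with $\|v\|\le1$ and $|\tau|\le\eta$.*

*Proof.* Put $T_k(\tau)=S_k(\tau,0)$. Choose positive $K_0,K_1,\eta$ such that, for all large $k$,

$$|T_k^{(m)}|\ge K_0\ \text{ and }\ |T_k^{(m+1)}|\le K_1\ \text{ on }[-\eta,\eta],\qquad K_1\eta<K_0. \tag{4.5}$$

With $\eta$ fixed, we may pass to subsequences freely. Write $r=\|v\|$. There is a constant $K$ with

$$\|\nabla Q(v)\|+\|A(v)\|\le Kr^5\qquad(r\le1). \tag{4.6}$$

Call a solution *inner* if $v\ne0$ and $|\tau|\le\delta_k^{1/2}r^4$, and *outer* otherwise. All $o(1)$ terms below are uniform over the solutions concerned.

*Step 1: there are at most $\nu$ inner solutions.* We may assume that inner solutions exist for every $k$. For these, (4.3), (4.4), and (4.6) give

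$$\|c_k\|=o(1)r^5,\qquad r^2-S_k(0,0)=o(1)r^4 .$$

Hence $S_k(0,0)=r_k^2$ for a bounded sequence $r_k>0$, and $\|c_k\|r_k^{-5}\to0$. We may assume $r_k\to r_*\ge0$. Introduce

$$\xi=r_k^{-2}-r^{-2},\qquad\zeta=r_k^{-4}\tau,\qquad t=r/r_k=(1-r_k^2\xi)^{-1/2}.$$

At inner solutions, $\xi=o(1)$ and $\zeta=o(1)$. Put

$$\omega_k=\delta_ke^{-1/r_k^2},\qquad d_k=r_kc_k/\omega_k,\qquad x=v/r,\qquad a=q(x),\qquad b=\hat d_k^Tx .$$

Note that $\omega_kr_k^{-i}\to0$ for every $i\ge0$. We have

$$\delta_kA(v)=\alpha_k(\xi,a):=\omega_ke^\xi a\,\big(1,\ 2r_k^{-2}t^{-2}\big),\qquad c_k^Tx=(\omega_k/r_k+\|c_k\|)\,b .$$

Equation (4.4) and the inner product of (4.3) with $v$ now become

$$t^2\xi=r_k^{-4}\big[S_k(r_k^4\zeta,\alpha_k)-S_k(0,0)\big], \tag{4.7}$$

$$\zeta=-2\omega_kr_k^{-8}e^\xi t^{-4}a-\big(\omega_kr_k^{-6}+\|c_k\|r_k^{-5}\big)t^{-1}\sigma_k(r_k^4\zeta,\alpha_k)\,b . \tag{4.8}$$

Regard these as equations for $(\xi,\zeta)$ near $0$, with parameters $(a,b)$ in a fixed large rectangle. The right-hand side of (4.7) equals

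$$\int_0^1\nabla S_k(sr_k^4\zeta,s\alpha_k)^T(\zeta,\ r_k^{-4}\alpha_k)\,ds,$$

and $r_k^{-4}\alpha_k\to0$ in $C^\infty$. So the system converges in $C^\infty$ to

$$\frac{\xi}{1-r_*^2\xi}=\zeta\int_0^1S'(sr_*^4\zeta)\,ds,\qquad\zeta=0 .$$

The limit does not involve $(a,b)$ and has a nonsingular zero at the origin. Thus, at inner solutions, $\xi$ and $\zeta$ are given by smooth functions of $(a,b)$ that tend to $0$ in $C^\infty$.

The component of (4.3) orthogonal to $x$ says that

$$\nabla q(x)+\tilde\sigma_k(a,b)\,d_k\in\mathbb Rx,\qquad\tilde\sigma_k:=te^{-\xi}\sigma_k(r_k^4\zeta,\alpha_k).$$

Here $\tilde\sigma_k\to1$ in $C^\infty$, and a cutoff extends $\tilde\sigma_k$ to $\mathbb R^2$ with the same property. Since $q$ is $\nu$-stable, there are at most $\nu$ possible $x$ for large $k$. Each $x$ determines $(a,b)$, then $(\xi,\zeta)$, and then $(v,\tau)$.

*Step 2: there are at most $2m+2$ outer solutions.* At an outer solution, (4.3) and (4.6) give

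$$\|\tau v+\sigma_kc_k\|\le K\delta_k^{1/2}\|\tau v\|. \tag{4.9}$$

If $c_k=0$, this forces $v=0$ and $T_k(\tau)=0$. There are at most $m$ such solutions, by (4.5) and Rolle's theorem.

Now let $\gamma_k=\|c_k\|>0$. We may assume $c_k/\gamma_k\to e$. Outer solutions have $v\ne0$ and $\tau\ne0$. Put

$$\lambda=\gamma_k/\tau,\qquad s=\delta_k^{1/2}\lambda^4/\tau,\qquad v=\lambda y. \tag{4.10}$$

By (4.9), $y=-e+o(1)$. Hence $|\lambda|\le2r\le2$ and $|s|\le16$. The conditions $|\lambda|\le2$ and $|s|\le16$ are lower bounds on $|\tau|$. Together with $|\tau|\le\eta$, they define a set $I_k$ consisting of at most two intervals, one on each side of $0$.

The maps $V(\lambda,y)=\lambda^{-5}\nabla Q(\lambda y)$ and $W(\lambda,y)=\lambda^{-2}A(\lambda y)$ are smooth, also at $\lambda=0$. Equation (4.3) becomes

$$y+\delta_k^{1/2}sV(\lambda,y)+\sigma_k\big(\tau,\delta_k\lambda^2W(\lambda,y)\big)c_k/\gamma_k=0 .$$

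For the moment, regard $(\tau,\lambda,s)$ as independent parameters in a compact box. The equation converges in $C^\infty$ to $y+e=0$. So it determines $y$ as a function of these parameters that tends to $-e$ in $C^\infty$. Equation (4.4) then reads $T_k(\tau)=\lambda^2\Theta_k(\tau,\lambda,s)$, where

$$\Theta_k=\|y\|^2-\delta_k\int_0^1\nabla_\alpha S_k(\tau,t\delta_k\lambda^2W)^TW\,dt\ \longrightarrow\ 1\quad\text{in }C^\infty .$$

Substituting (4.10), we see that an outer solution is determined by $\tau\in I_k$, and that $\tau$ solves the secular equation

$$T_k(\tau)=\varphi_k(\tau):=\gamma_k^2\tau^{-2}\,\Theta_k\big(\tau,\lambda(\tau),s(\tau)\big).$$

On functions of $(\tau,\lambda,s)$, the operator $\tau\,d/d\tau$ acts as $\tau\partial_\tau-\lambda\partial_\lambda-5s\partial_s$, which does not depend on $k$. Therefore, uniformly on $I_k$,

$$\varphi_k^{(i)}(\tau)=(-1)^i(i+1)!\,\gamma_k^2\tau^{-i-2}(1+o(1)),\qquad0\le i\le m+1 .$$

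On each interval of $I_k$, the derivative $\varphi_k^{(m+1)}$ thus has constant sign, and $|\varphi_k^{(m+1)}|\ge|\varphi_k^{(m)}|/\eta$. At a zero of $T_k^{(m)}-\varphi_k^{(m)}$, (4.5) gives

$$|\varphi_k^{(m+1)}|\ge K_0/\eta>K_1\ge|T_k^{(m+1)}| .$$

So the derivative of $T_k^{(m)}-\varphi_k^{(m)}$ has the same strict sign at all its zeros in the interval, and there is at most one such zero. By Rolle's theorem, $T_k-\varphi_k$ has at most $m+1$ zeros in each of the two intervals. □

We can now carry out the inductive step.

PROPOSITION 4.1. *For $j=1,2,3$, let $q_j$ be $\nu$-stable on $\mathbb R^{D_j}$, and define $Q_j$ and $A_j$ by (4.2). Let $p$ be the model of Theorem 3.1. For all sufficiently small $\delta>0$, the function*

$$f_\delta(w)=p(w)+\delta\sum_{j=1}^3Q_j(v_j)$$

*is $(2\nu+5M+4)$-stable.*

*Proof.* Suppose not. By a diagonal argument, there are $\delta_k\to0$, vectors $c_k$, and functions $\sigma_k\to1$ in $C^\infty$ such that

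$$\nabla f_{\delta_k}(w)+\mu w+\sigma_k\big(f_{\delta_k}(w),\hat c_k^Tw\big)c_k=0,\qquad w^Tw=1 \tag{4.11}$$

has more than $2\nu+5M+4$ solutions for every $k$. By Remark 4.1, we may assume $c_k\to c$. Then (4.11) converges in $C^\infty$ to the KKT system of $p$ with linear term $c$. Its solutions are bounded, so they eventually lie in any given neighborhood of the set of KKT pairs.

By Theorem 3.1(1) and Lemma 2.2, at most $M$ solutions lie near the easy pairs.

Suppose there are $j$-hard pairs. Write $w=(z,v)$ with $v=v_j$, and put $\tau=\tau_j$ and $g_k(z)=p_j(z)+\delta_k\sum_{i\ne j}Q_i(v_i)$. For a solution of (4.11), let $\sigma$ be the value of $\sigma_k$ there, and put

$$\alpha=(\alpha_1,\alpha_2)=\delta_kA_j(v),\qquad\beta=c_{k,v}^Tv .$$

The $v$-component of (4.11) is

$$\delta_k\nabla Q_j(v)+\tau v+\sigma c_{k,v}=0. \tag{4.12}$$

The $z$-component, the definition of $\sigma$, and the inner product of (4.12) with $v$ give

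$$\begin{aligned}
&\nabla g_k(z)+\tau z+\sigma c_{k,z}=0,\\
&\sigma=\sigma_k\Big(g_k(z)+\alpha_1,\ \frac{c_{k,z}^Tz+\beta}{1+\|c_k\|}\Big),\\
&\sigma\beta+\tau(1-\|z\|^2)+\alpha_2=0 .
\end{aligned} \tag{4.13}$$

Regard (4.13) as a system for $(z,\sigma,\beta)$ with parameters $(\tau,\alpha)$. In the limit, its first two equations are $\nabla p_j(z)+\tau z+\sigma c_z=0$ and $\sigma=1$. At $(\tau,\alpha)=0$, the limit system has the solution $(z^0,1,0)$, which is nonsingular by Theorem 3.1(3). Near this point, (4.13) therefore gives

$$z=Z_k(\tau,\alpha),\qquad\sigma=\bar\sigma_k(\tau,\alpha),$$

with $Z_k\to Z(\tau)$ and $\bar\sigma_k\to1$ in $C^\infty$. Since $c_{k,v}\to0$, this covers all solutions of (4.11) in a small fixed neighborhood of the $j$-hard pairs, for large $k$.

Each such solution is determined by $(v,\tau)$. This pair solves (4.3)–(4.4) with $Q_j$, $\bar\sigma_k$, $c_{k,v}$, and $S_k=1-\|Z_k\|^2$. By Theorem 3.1(4), Lemma 4.2 applies. After shrinking the neighborhood so that $|\tau|\le\eta$, it contains at most $\nu+2M+2$ solutions.

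By Theorem 3.1(2), at most two values of $j$ occur. The total is at most $M+2(\nu+2M+2)$, a contradiction. □

The main result follows.

THEOREM 4.1. *There is an absolute constant $C$ with the following property. For every $n\ge1$, there is an $f\in C^\infty(\mathbb R^n)$ such that (TE) has at most $Cn^{\log_32}$ KKT points for every $c\in\mathbb R^n$.*

*Proof.* For real $s\ge1$, put $\nu(s)=(5M+4)(2s^{\log_32}-1)$. We show by induction that $\mathbb R^n$ carries a $\nu(n)$-stable function. For $n\le10$, use Lemma 4.1.

For $n\ge11$, write $n=8+D_1+D_2+D_3$ with $1\le D_j\le n/3$. Each $\mathbb R^{D_j}$ carries a $\nu(n/3)$-stable function. Proposition 4.1 completes the induction, because

$$2\nu(n/3)+5M+4=\nu(n).$$

So we can take $C=10M+8$. □

REMARK 4.2. *The result extends to the constraint $x^Tx\le1$. For small $t>0$, the model $tf(x)-\frac12x^Tx$ is strongly concave on the ball, so it has at most one interior KKT point for each linear term. Its boundary KKT points are KKT points of (TE) with linear term $c/t$. The total is at most $Cn^{\log_32}+1$.*

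## 5. Convex bodies with few concurrent normals.

In this section, we translate Theorem 4.1 into geometry. Normals are counted by their boundary points, as in the conjecture.

THEOREM 5.1. *For every $n\ge2$, there are convex bodies in $\mathbb R^n$ with $C^\infty$ boundary of positive curvature, arbitrarily $C^\infty$-close to the unit ball, such that every point of $\mathbb R^n$ lies on at most $Cn^{\log_32}$ normals. In particular, for every $\gamma>0$, the concurrent normals conjecture with $2n$ replaced by $\gamma n$ is false in all sufficiently large dimensions.*

*Proof.* Take $f$ from Theorem 4.1, and let $h(x)=\|x\|\big(1+tf(x/\|x\|)\big)$. For small $t>0$, the Hessian of $h$ at each $x\ne0$ is positive definite on $x^\perp$. Then $h$ is the support function of a convex body with smooth boundary of positive curvature, and $\nabla h$, restricted to the sphere, is the inverse of its Gauss map [16, section 2.5]. These bodies tend to the ball as $t\to0$.

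The normal with unit direction $x$ is the line $\nabla h(x)+\mathbb Rx=t\nabla f(x)+\mathbb Rx$. It contains a point $z$ if and only if $x$ is a KKT point of (TE) with $c=-z/t$. □

The factor $e^{-1/\|v\|^2}$ in (4.2) is not analytic. A single step of the construction, with quadratic models on the blocks, does not need it.

PROPOSITION 5.1. *For every $n\ge11$, there is a polynomial $f$ on $\mathbb R^n$, of degree bounded independently of $n$, with $\kappa(f)\le4n/3+3M$. Hence there are real-analytic convex bodies with at most $4n/3+3M$ normals through any point.*

*Proof.* Choose $D_j\le n/3$ as above, and let

$$f_\delta=p+\frac\delta2\sum_{j=1}^3\sum_{i=1}^{D_j}iv_{j,i}^2 .$$

Repeat the proof of Proposition 4.1 with $\sigma_k\equiv1$. The first equation of (4.13) alone gives $z=Z_k(\tau)$. The system on a hard block is then that of Lemma 2.1, with $\lambda_i=\delta_ki$ and $S_k=1-\|Z_k\|^2$.

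Since $c_{k,v}\to0$, the corresponding functions $G$ converge in $C^\infty$ to $\tau^{2D_j}S(\tau)$. By Theorem 3.1(4) and Rolle's theorem, they have at most $2D_j+M$ zeros near $0$, counted with multiplicity. The total is at most $M+2(2n/3+M)$. The bodies are obtained as in Theorem 5.1. □

## 6. Conclusions.

We have constructed smooth models on the unit sphere with $O(n^{\log_32})$ KKT points for every linear term, whereas every quadratic model has at least $2n$ for some linear term. Consequently, smooth convex bodies can have sublinearly many concurrent normals, unlike polytopes and centrally symmetric bodies.

Our constant depends on the degrees of the polynomials in Proposition 3.1, and we give no explicit dimension in which the conjecture fails. The sublinear examples are smooth but not analytic, and we do not claim that their bound survives arbitrary small perturbations. Two questions remain open: whether a sublinear bound is possible for analytic models, and whether $\min_f\kappa(f)$ over smooth models tends to infinity with $n$.
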